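# Horizon-Free and Minimax Optimal Goal Coverage in Multi Goal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with many acceptable outcomes should reach them often without settling on a few. Singh, Saket and Raghuveer (2025) expressed this requirement as a concave objective over policy mixtures. Their main theorem gives an $\epsilon$-optimal mixture from $\tilde O(C\tau^7D/\epsilon^3)$ trajectories, where $C$ is the concentrability coefficient, $\tau$ the effective horizon and $D$ the pseudo-dimension of a Bellman complete class of action-value predictors. We reduce this to $\tilde O(C\min\{C,\tau\}D/\epsilon^2)$ exploratory trajectories and $\tilde O(1/\epsilon)$ on-policy ones. For small $\epsilon$, a second algorithm uses $\tilde O(CD/\epsilon^2)$ trajectories in total. A matching lower bound shows that both results are optimal up to logarithmic factors, as is our trade-off between the two kinds of data. The horizon-free rates appear to be new even for a single fixed reward.

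## 1 Introduction

In multi goal reinforcement learning (RL), an agent learns that a state is a goal only by visiting it. Maximizing return gives it no reason to visit more than one goal. Singh et al. (2025) therefore maximize

$$\mathcal Z(\bar\pi)=\sum_{s\in\mathcal S^+}\Big(d^{\bar\pi}(s)-\tfrac12d^{\bar\pi}(s)^2\Big),$$

where $\mathcal S^+$ is the goal set and $d^{\bar\pi}$ is the discounted state distribution of a policy mixture $\bar\pi$.

Their algorithm takes $K$ Frank–Wolfe steps. Each step collects $N_T$ trajectories of length $H$ and calls Fitted Q-Iteration (FQI). Write $\tau=1/(1-\gamma)$. Apart from truncation terms, their Theorem 3.5 bounds the optimality gap by

$$\tilde O\Big(\tau^4\sqrt{\tfrac{CD}{HN_T}}+\tfrac{\tau^2}{\sqrt{N_T}}+\tau^2\sqrt C\,\epsilon_{\rm approx}+\tfrac1K\Big),\tag{1}$$

where $\epsilon_{\rm approx}$ is the inherent Bellman error. We ask how much data the problem actually requires.

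**Our Contributions.** We count separately the $N$ trajectories of a fixed exploratory policy and the $K$ trajectories of policies chosen by the learner. For $\epsilon_{\rm approx}=0$ and $\sqrt N\le K\le N$, we show that the minimax gap is

$$\tilde\Theta\left(\min\left\{1,\ \sqrt{\frac{CD}{\sqrt{NK}+N/\min\{C,\tau\}}}\right\}\right).\tag{2}$$

When the term $\sqrt{NK}$ dominates, our upper bound needs $N\ge\tilde O(\mathrm{poly}(C,\tau)D)$. Otherwise there is no condition on the sample size. The table compares the numbers of *transitions* that suffice for accuracy $\epsilon$, omitting logarithms. For finite classes, read $D$ as $\log|\mathcal F|$.

| Result | Task | Data | Transitions |
|---|---|---|---|
| Singh et al. (2025) | coverage | trajectories | $C\tau^8D/\epsilon^3$ |
| Xie and Jiang (2020) | one reward | i.i.d. transitions | $C\tau^2D/\epsilon^2$ |
| Xi and Xie (2026) | one reward | generative model | $C\tau D/\epsilon^2$ |
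| Theorem 3.6 | coverage | trajectories, $K=\tilde O(1/\epsilon)$ | $C\min\{C,\tau\}\,\tau D/\epsilon^2$ |
| Theorem 3.8, small $\epsilon$ | coverage | trajectories, $K=N$ | $C\tau D/\epsilon^2$ |

The two optimal algorithms search over the function class, and we do not claim that they are computationally efficient. Proposition 3.7 gives a weaker improvement of (1) that uses only least-squares FQI and holds for every value of $\epsilon_{\rm approx}$.

### 1.1 Prior Works

**Concave Utility RL.** Hazan et al. (2019) reduced concave objectives to a sequence of RL problems. Our outer loop is a sampled version of the game between follow-the-leader and best response (Abernethy and Wang, 2017; Zahavy et al., 2021). Lin, Magd and Vaswani (2026) obtain an $\epsilon^{-2}$ rate with no coverage assumption, but they require linear or bilinear dynamics. We place no parametric assumption on the dynamics.

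**Offline RL with Function Approximation.** Our batch subroutine modifies the minimax Bellman residual method of Antos et al. (2008) and Xie and Jiang (2020). Its clipped weights are inspired by the betting loss of Li and Jun (2025).

The closest work on horizon dependence is Xi and Xie (2026). They prove that $\Omega(\tau^2/\epsilon^2)$ i.i.d. transitions are necessary even when $C\le6$. With a generative model they obtain linear dependence on $\tau$, assuming only realizability and concentrability. We obtain linear dependence from ordinary trajectories. There is no conflict, because their data distribution need not be generated by a policy.

Our lower bound builds on their device of hidden exit rates and on the hidden state partitions of Foster et al. (2022). The new step is to keep the rate hidden along trajectories.

**Horizon-Free RL.** Horizon-free bounds are known for tabular offline RL (Ren et al., 2021) and for model-based function approximation (Wang et al., 2024). The latter paper asks for a model-free counterpart. Lemma 3.5 gives a worst-case one under all-policy concentrability. Like these works, we use the law of total variance (Azar et al., 2013). Inequality (6) below is a pathwise version of the form used by Xi and Xie (2026).

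**Hybrid RL.** Song et al. (2023) combine offline and online data under a bilinear rank assumption, which we do not make. Our second algorithm uses a reference value function to reduce variance (Sidford et al., 2018) and exponential weights with an optimistic term (Zhang, 2022).

## 2 Preliminaries

**MDP.** The state and action spaces $\mathcal S,\mathcal A$ are finite but arbitrarily large, and $\gamma\in(0,1)$. We discard unreachable states. Let $R$ be the indicator of $\mathcal S^+$, and write $x=(s,a)$.

Policies may be randomized and history dependent, so a mixture is itself a policy. The occupancy of $\pi$ is $d^\pi(x)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(x_t=x)$. Every occupancy is also that of a mixture of stationary policies.

**Rewards & Predictors.** Let $\mathcal Y$ be the set of nonnegative vectors supported on $\mathcal S^+$ with sum at most one. Its vertices are zero and the indicators of single goals. A *reward* is a function $r=R-y$ with $y\in\mathcal Y$. Put $J_r(\pi)=\mathbb E_{d^\pi}r$ and $J_r^*=\max_\pi J_r(\pi)$.

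We divide action values by $\tau$, so the predictor class is $\mathcal F\subseteq[0,1]^{\mathcal S\times\mathcal A}$. Its pseudo-dimension is at most $D$, where $D\ge1$. Let $\pi_f$ be greedy for $f$, and define

$$V_f(s)=\max_af(s,a),\qquad \mathcal T_rf(x)=(1-\gamma)r(s)+\gamma\,\mathbb E[V_f(s')\mid x].$$

The fixed point of $\mathcal T_r$ is $Q_r^*$, with state values $V_r^*$.

**Data.** *Exploratory* trajectories follow a fixed policy $\pi_e$ with occupancy $\mu$. *Chosen* trajectories follow policies that the learner selects adaptively. For a confidence parameter $\delta\in(0,1)$, set

$$\iota=\log(100NK\tau/\delta),\qquad H=\lceil\tau\iota\rceil,\qquad\kappa=D\iota^2/N.$$

For each trajectory the learner draws an independent clock $L$ with $\Pr(L=t)=(1-\gamma)\gamma^t$. We call $(x_0,\dots,x_L,s_{L+1})$ an *episode*. Under $\pi$, the pair $x_L$ has law $d^\pi$.

A trajectory of length $H$ contains its episode unless $L\ge H$, which has probability at most $e^{-\iota}$. Our algorithms use at most $3(N+K)$ episodes, so length $H$ suffices for all of them with probability $1-\delta/10$. We therefore analyze the algorithms on full episodes.

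**Notation.** The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under $\mu$, while $\|\cdot\|$ is Euclidean. An average over $N$ exploratory episodes is written $\hat{\mathbb E}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

**Rounding.** Let $\alpha=1/\lceil\tau N\rceil$. The finite class $\mathcal G$ is obtained by rounding the functions of $\mathcal F$ down to multiples of $\alpha$. By Sauer's lemma, $\mathcal G$ has at most $(m/\alpha+1)^D$ restrictions to any $m$ pairs.

### 2.1 Optimization Objective

Let $p^\pi(s)=R(s)d^\pi(s)$, so that $\mathcal Z(\pi)=\langle R,p^\pi\rangle-\frac12\|p^\pi\|^2$. The vectors $p^\pi$ form a compact convex set. Let $p^*$ be the maximizer. Expanding the square, the gap $h(\pi)=\max\mathcal Z-\mathcal Z(\pi)\in[0,1]$ is

$$h(\pi)=\langle R-p^*,\,p^*-p^\pi\rangle+\tfrac12\|p^\pi-p^*\|^2.\tag{3}$$

The inner product is nonnegative by first-order optimality.

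## 3 Algorithm

The outer loop uses one chosen episode per iteration.

> **Algorithm 1 (Goal coverage with single rollouts).** Set $y_1=0$. For $k=1,\dots,K$:
>
> 1. Obtain a policy $\pi_k$ from an RL subroutine for the reward $r_k=R-y_k$.
> 2. Run one episode of $\pi_k$. Let $z_k$ be the indicator vector of $s_L$ if $s_L$ is a goal, and zero otherwise.
> 3. Set $y_{k+1}=y_k+(z_k-y_k)/k$.
>
> Return the uniform mixture $\bar\pi_K$ of $\pi_1,\dots,\pi_K$.

**Lemma 3.1** (proved in Supplementary B). *Let $\epsilon_k=J^*_{r_k}-J_{r_k}(\pi_k)$. For any subroutine, with probability at least $1-\delta/4$,*

$$\max\{h(\bar\pi_K),\ \|y_{K+1}-p^*\|^2\}\le\frac2K\sum_{k=1}^K\Big(\epsilon_k-\tfrac14\|y_k-p^*\|^2\Big)+O\Big(\frac\iota K\Big).$$

Our main subroutine answers all $K$ calls from one batch. Given $f$, $r$ and an episode, define

$$v_t=V_f(s_t)\ \ (t\le L),\qquad v_{L+1}=r(s_L),\qquad\xi_t=f(x_t)-v_{t+1}.\tag{4}$$

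Conditionally on $L\ge t$ and the history through $x_t$, the mean of $\xi_t$ is the Bellman residual $(f-\mathcal T_rf)(x_t)$.

> **Algorithm 2 (Stopped residual test).** The inputs are $N$ exploratory episodes, a reward $r$ and an accuracy $\epsilon\le1$. Set $\lambda=\epsilon/\tau$ and $b=16\iota$.
>
> 1. For $f,g\in\mathcal G$, let $w$ be $(f-g)/\lambda$ clipped to $[-1,1]$, and let $\psi=w\cdot(f-g)\in[0,1]$.
> 2. On each episode form $W_t=\sum_{j\le t}w(x_j)\xi_j$ and $\Psi_t=\sum_{j\le t}\psi(x_j)$.
> 3. Let $T$ be the first $t$ at which $t=\min\{L,H-1\}$, $\Psi_t\ge1$ or $|W_t|\ge b$. Put $X_{f,g,r}=W_T-\Psi_T/2$.
> 4. Choose $\hat f_r\in\arg\min_{f\in\mathcal G}\max_{g\in\mathcal G}\hat{\mathbb E}X_{f,g,r}$ and return its greedy policy.

We use the two assumptions of Singh et al. They impose them on every iterate, whereas we need them only for $\pi_e$.

**Assumption 3.2** (Concentrability). *Every policy satisfies $d^\pi\le C\mu$.*

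**Assumption 3.3** (Inherent Bellman Error). *For every reward $r$ and every $f\in\mathcal F$, we have $\inf_{g\in\mathcal F}\|g-\mathcal T_rf\|_2\le\epsilon_{\rm approx}/\tau$.*

The division by $\tau$ keeps $\epsilon_{\rm approx}$ in the units of (1). We read it as a norm rather than a squared norm, which is how it enters their theorem.

As is usual for residual minimization, Algorithm 2 also depends on the fixed-point error

$$\epsilon_{\rm fix}=\tau\sup_r\inf_{f\in\mathcal F}\|f-\mathcal T_rf\|_2.$$

If $\epsilon_{\rm approx}=0$, the closure of $\mathcal F$ is invariant under the contraction $\mathcal T_r$. It therefore contains $Q_r^*$, and $\epsilon_{\rm fix}=0$.

A rare episode can accumulate residuals of total size $\tau$, yet it can cost at most one unit of value. We therefore measure a function $\phi\ge0$ by its truncated total

$$\mathsf M_\pi(\phi)=\mathbb E_\pi\min\Big\{1,\ \sum_{t\le L}\phi(x_t)\Big\}.$$

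This quantity is not determined by the occupancy, but concentrability still controls it.

**Lemma 3.4** (proved in Supplementary C). *Under Assumption 3.2, $\mathsf M_\pi(\phi)\le2C\,\mathsf M_{\pi_e}(\phi)$ for every policy $\pi$ and every $\phi$ with values in $[0,1]$.*

**Lemma 3.5** (proved in Supplementary D). *Suppose Assumptions 3.2 and 3.3 hold and*

$$\iota^2\sqrt{\frac{C\min\{C,\tau\}D}{N}}+\sqrt C\max\{\epsilon_{\rm approx},\epsilon_{\rm fix}\}\le\epsilon\le1.\tag{5}$$

*With probability at least $1-\delta/4$, simultaneously for all rewards $r$,*

$$J_r^*-J_r(\pi_{\hat f_r})\le4\sup_\pi\mathsf M_\pi\big(|\hat f_r-\mathcal T_r\hat f_r|\big)\lesssim\epsilon.$$

**Theorem 3.6.** *Suppose Assumptions 3.2 and 3.3 and condition (5) hold. With probability at least $1-\delta$, Algorithm 1 with subroutine Algorithm 2 satisfies*

$$h(\bar\pi_K)\lesssim\epsilon+\iota/K.$$

*Proof.* Lemma 3.5 is uniform in the reward, so it covers the data-dependent rewards $r_k$. Substitute it into Lemma 3.1. ∎

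For a complete class, $N=\tilde O(C\min\{C,\tau\}D/\epsilon^2)$ and $K=\tilde O(1/\epsilon)$ therefore suffice. The next result avoids both $\epsilon_{\rm fix}$ and the min-max computation, at a cost in the horizon.

**Proposition 3.7** (proved in Supplementary E). *Under Assumptions 3.2 and 3.3, run Algorithm 1 with least-squares FQI and its nonstationary greedy policy. With probability at least $1-\delta$,*

$$h(\bar\pi_K)\lesssim\sqrt{C\tau^3\iota^3D/N}+\sqrt{C\tau\iota}\;\epsilon_{\rm approx}+\iota/K.$$

The factor $\min\{C,\tau\}$ in (5) arises because exploratory data can mix informative states with noisy states that $\mathcal F$ cannot distinguish from them. Chosen episodes can remove this factor.

**Theorem 3.8** (proved in Supplementary F). *Suppose Assumption 3.2 holds and $\epsilon_{\rm approx}=0$. Take $\delta=1/N$, and assume $N\ge(CH)^{14}D$ and $N/C^2\le K\le N$. Given $C$ and $D$, an algorithm using at most $3N$ exploratory and $2K$ chosen trajectories returns a mixture $\bar\pi$ with*

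$$\mathbb E\,h(\bar\pi)\lesssim\iota\sqrt{\frac{CD}{\sqrt{NK}}}.$$

## 4 Lower Bound

**Theorem 4.1** (proved in Supplementary G). *There is an absolute constant $c_0$ with the following property. Let $C,\tau,D\ge c_0$. Consider any learner that uses $N$ exploratory and $K$ chosen trajectories of any fixed length. There is an instance with concentrability at most $C$, pseudo-dimension at most $D$ and $\epsilon_{\rm approx}=0$ on which*

$$\mathbb E\,h(\bar\pi)\gtrsim\min\left\{1,\ \sqrt{\frac{CD/\log C}{K+\sqrt{NK}+N/\min\{C,\tau\}}}\right\}.$$

*This holds even if the learner knows $\pi_e$, the start distribution and the goal set.*

**Corollary 4.2.** *Let $C,\tau,D\ge c_0$, $\delta=1/N$ and $\sqrt N\le K\le N$. Assume that $K\le N/\min\{C,\tau\}^2$ or that $N\ge(CH)^{14}D$. Over instances with $\epsilon_{\rm approx}=0$, the minimax expected gap with $3N$ exploratory and $2K$ chosen trajectories is given by (2).*

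*Proof.* Theorem 4.1 gives the lower bound. If $K\le N/\min\{C,\tau\}^2$, the upper bound follows from Theorem 3.6, using $h\le1$ and $1/K\le1/\sqrt N$. Otherwise $K\ge N/C^2$, and Theorem 3.8 applies. ∎

## 5 Conclusion

Under concentrability and Bellman completeness, goal coverage can be learned from a number of trajectories that is polylogarithmic in the horizon. When the horizon is long, the dependence on $C$ is quadratic if nearly all data are exploratory, and linear if a constant fraction is chosen by the learner.

Two questions remain open. One is whether the sample size threshold in Theorem 3.8 can be removed. The other is whether the rate (2) can be attained with a regression oracle.

## References

- Abernethy and Wang (2017). On Frank-Wolfe and equilibrium computation. NeurIPS.
- Antos, Szepesvári and Munos (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning* 71.
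- Azar, Munos and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Boucheron, Bousquet and Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.
- Foster, Krishnamurthy, Simchi-Levi and Xu (2022). Offline reinforcement learning: fundamental barriers for value function approximation. arXiv:2111.10919.
- Hazan, Kakade, Singh and Van Soest (2019). Provably efficient maximum entropy exploration. ICML.
- Li and Jun (2025). Second-order bounds for [0,1]-valued regression via betting loss. arXiv:2507.12584.
- Lin, Magd and Vaswani (2026). Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.
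- Ren, Li, Dai, Du and Sanghavi (2021). Nearly horizon-free offline reinforcement learning. arXiv:2103.14077.
- Scherrer and Lesner (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS.
- Sidford, Wang, Wu, Yang and Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS.
- Singh, Saket and Raghuveer (2025). Dense and diverse goal coverage in multi goal reinforcement learning. arXiv:2510.25311.
- Song, Zhou, Sekhari, Bagnell, Krishnamurthy and Sun (2023). Hybrid RL: using both offline and online data can make RL efficient. arXiv:2210.06718.
- Wang, Zhou, Lui and Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- Xi and Xie (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
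- Xie and Jiang (2020). Q* approximation schemes for batch reinforcement learning: a theoretical comparison. UAI.
- Zahavy, O'Donoghue, Desjardins and Singh (2021). Reward is enough for convex MDPs. NeurIPS.
- Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science* 4.

# Supplementary Materials

## A A Uniform Deviation Bound

Applying Assumption 3.2 to the policy that always plays $a$ gives $\sum_s\mu(s,a)\ge1/C$. Hence $|\mathcal A|\le C$. We may also assume $C\le N$, since our upper bounds are otherwise vacuous.

**Lemma A.1.** *Consider a family of functions $X$ of an episode, with $|X|\le b$. Suppose each member is specified by at most six functions of $\mathcal G$ and one vertex of $\mathcal Y$. Suppose also that it reads them only on a list of at most $H+1$ states determined by the episode. With probability at least $1-\delta/100$, every member satisfies*

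$$|\hat{\mathbb E}X-\mathbb EX|\lesssim\sqrt{\kappa\min\{\mathbb EX^2,\hat{\mathbb E}X^2\}}+b\kappa.$$

*Proof.* Rescale so that $b=1$. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose a class of events has at most $\mathbb S$ patterns on any $2N$ points, and put $\kappa_0=\log(4\mathbb S/\delta')/N$. Then each of

$$P-\hat P\le2\sqrt{\kappa_0P},\qquad\hat P-P\le2\sqrt{\kappa_0\hat P}$$

holds uniformly over the class with probability at least $1-\delta'$. Together they imply $|P-\hat P|\le2\sqrt{\kappa_0\min\{P,\hat P\}}+4\kappa_0$.

Apply this with $\delta'=\delta/200$ to the events $\{\pm X>u\}$, $u\ge0$. With $m=2N(H+1)|\mathcal A|$, we have $\mathbb S\le2(2N+1)(m+1)(m/\alpha+1)^{6D}$. Thus $\kappa_0\lesssim D\iota/N$.

Now integrate over $u\in[0,1]$. By Cauchy–Schwarz on $[1/N,1]$,

$$\int_0^1\sqrt{P(|X|>u)}\,du\le\frac1N+\sqrt{\log N\cdot\mathbb EX^2}.$$

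The same inequality holds for the empirical measure. ∎

## B Proof of Lemma 3.1

Write $p_k=p^{\pi_k}$, $u_k=y_k-p^*$ and $n_k=z_k-p_k$. The $n_k$ are martingale differences of norm at most $\sqrt2$. Let $\varphi_k=\langle R-p^*,p^*-p_k\rangle\ge0$. Then

$$\varphi_k+\langle u_k,p_k-p^*\rangle=\langle r_k,p^*-p_k\rangle\le\epsilon_k.$$

The update rule gives the identity

$$\frac k2\|u_{k+1}\|^2-\frac{k-1}2\|u_k\|^2=\langle u_k,z_k-p^*\rangle-\frac12\|u_k\|^2+\frac{\|z_k-y_k\|^2}{2k}.$$

Add the two displays and sum over $k$. Since $\|z_k-y_k\|^2\le2$,

$$\sum_k\varphi_k+\frac K2\|u_{K+1}\|^2\le\sum_k\Big(\epsilon_k-\frac12\|u_k\|^2+\langle u_k,n_k\rangle\Big)+1+\log K.$$

We have $|\langle u_k,z_k\rangle|\le\|u_k\|$. By Hoeffding's lemma, the conditional mean of $\exp(\frac12\langle u_k,n_k\rangle-\frac18\|u_k\|^2)$ is therefore at most one. So with probability $1-\delta/8$,

$$\sum_k\langle u_k,n_k\rangle\le\frac14\sum_k\|u_k\|^2+2\log(8/\delta).$$

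Let $\bar n=K^{-1}\sum_kn_k$. Azuma's inequality in Hilbert space (Pinelis, 1994, Theorem 3.5) gives $\Pr(\|\bar n\|\ge t)\le2e^{-Kt^2/4}$. Hence $\|\bar n\|^2\lesssim\iota/K$ with probability $1-\delta/8$.

Finally, $p^{\bar\pi_K}-p^*=u_{K+1}-\bar n$, so (3) gives

$$h(\bar\pi_K)\le\frac1K\sum_k\varphi_k+\|u_{K+1}\|^2+\|\bar n\|^2.$$

Combining these bounds proves the lemma. ∎

## C Proof of Lemma 3.4

The argument is a form of the domination principle from the potential theory of Markov chains.

Mark each step $t\le L$ independently with probability $\phi(x_t)$. With $\Sigma=\sum_{t\le L}\phi(x_t)$,

$$\tfrac12\min\{1,\Sigma\}\le1-\prod_{t\le L}(1-\phi(x_t))\le\min\{1,\Sigma\}.$$

It therefore suffices to show that a mark is at most $C$ times as likely under $\pi$ as under $\pi_e$.

Under $\pi_e$, let $m^+(x)$ be the expected number of visits to $x$ strictly after the first mark. Let $m^-(x)$ count all other visits. Then $m^-+m^+=\tau\mu$, and $\phi(x)m^-(x)$ is the probability that the first mark occurs at $x$.

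Define a stationary policy by $\beta(a\mid s)\propto m^+(s,a)$, arbitrarily at states where $m^+$ vanishes. Let $\mathsf P(x,x')=\gamma\Pr(s'\mid x)\beta(a'\mid s')$. Treating measures as row vectors, conservation of flow gives

$$m^+=(\phi m^-+m^+)\mathsf P.$$

Now follow $\pi$ through the first marked step and follow $\beta$ afterwards. Let $n^-,n^+$ be the corresponding visit counts. They satisfy $n^+=(\phi n^-+n^+)\mathsf P$. Assumption 3.2 applies to this combined policy, so $n^-+n^+\le C(m^-+m^+)$.

Put $u=\phi(n^--Cm^-)+(n^+-Cm^+)$. The two flow equations give $u\mathsf P=n^+-Cm^+$. The concentrability inequality then gives

$$u\le(1-\phi)\cdot(u\mathsf P).$$

Taking positive parts, $u_+\le u_+\mathsf P$. The rows of $\mathsf P$ sum to $\gamma<1$, so $u_+=0$. Consequently

$$\sum_x\phi(x)\big(n^--Cm^-\big)(x)=\sum_x(u-u\mathsf P)(x)=(1-\gamma)\sum_xu(x)\le0.$$

This is the required comparison of marking probabilities. ∎

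## D Proof of Lemma 3.5

Write $\mathcal E=f-\mathcal T_rf$. We first record a pathwise inequality. We have $1-v_{t+1}=1-f(x_t)+\xi_t$ and $f(x_t)\le v_t\le1$. Hence

$$\xi_t^2\le(1-v_{t+1})^2-(1-v_t)^2-2(1-f(x_t))\xi_t.$$

Summing, for every $T\le L$,

$$\sum_{t\le T}\xi_t^2\le1-2\sum_{t\le T}(1-f(x_t))\xi_t.\tag{6}$$

Next define

$$\eta=\frac{\max\{\epsilon_{\rm approx},\epsilon_{\rm fix}\}}\tau+2\alpha,\qquad\varrho=\frac{\tau\eta^2}\lambda,\qquad\zeta=\iota\min\Big\{\sqrt\kappa,\frac\kappa\lambda\Big\}.$$

Condition (5) implies $\kappa\le1$, $C\zeta\le\epsilon$ and $\sqrt C\tau\eta\le3\epsilon$. It follows that

$$C(\varrho+\zeta+e^{-\iota})\lesssim\epsilon.\tag{7}$$

**Step 1: Means.** Fix $r$. We consider two kinds of pairs $(f,g)$. Both exist by the definitions of $\eta$ and $\mathcal G$.

- *Type I:* $f\in\mathcal G$ satisfies $\|\mathcal E\|_2\le\eta$, and $g\in\mathcal G$ is arbitrary. Put $\mathsf e=\mathcal E$.
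- *Type II:* $f\in\mathcal G$ is arbitrary, and $g\in\mathcal G$ satisfies $\|g-\mathcal T_rf\|_2\le\eta$. Put $\mathsf e=g-\mathcal T_rf$, so that $w\mathcal E=\psi+w\mathsf e$.

Let $U=\mathbb E\Psi_T$. Since $\lambda w^2\le\psi$, we have $|w\mathsf e|\le\psi/4+\mathsf e^2/\lambda$. Also $\mathbb E\sum_{t\le L}\mathsf e(x_t)^2/\lambda\le\varrho$. Optional stopping gives $\mathbb EW_T=\mathbb E\sum_{t\le T}(w\mathcal E)(x_t)$. Therefore

$$\mathbb EX_{f,g,r}\le-U/4+\varrho\quad\text{(Type I)},\qquad\mathbb EX_{f,g,r}\ge U/4-\varrho\quad\text{(Type II)}.\tag{8}$$

**Step 2: Deviations.** Expand $W_t^2-W_{t-1}^2$, and use $|\xi_t|\le1$ and $|W_{t-1}|<b$ for $t\le T$. For either type,

$$\mathbb EW_T^2\le2b\big(\tfrac54U+\varrho\big)+U/\lambda.$$

Moreover $|W_T|\le b+1$ and $0\le\Psi_T\le2$.

The reward enters only through $\xi_L$. So $T$ and $U$ do not depend on $r$, and $X_{f,g,r}$ is affine in $r$. For any other reward $r'$,

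$$\mathbb E(X_{f,g,r'}-X_{f,g,r})^2\le\mathbb E\sum_{t\le T}w(x_t)^2\le U/\lambda.$$

Thus $\mathbb EX_{f,g,r'}^2\lesssim\min\{b^2,\ b(U/\lambda+\varrho)\}$ for every $r'$.

Apply Lemma A.1 to all $f,g\in\mathcal G$ and all vertex rewards. The resulting event does not depend on $r$. On this event, write $r$ as a convex combination of vertex rewards and apply the AM–GM inequality. For both types we get

$$|\hat{\mathbb E}X_{f,g,r}-\mathbb EX_{f,g,r}|\le U/8+O(\varrho+\zeta).$$

By (8) for Type I, the min-max value in Algorithm 2 is $O(\varrho+\zeta)$. From now on let $f=\hat f_r$, and let $g$ be a Type II partner of it. By (8) for Type II,

$$U\lesssim\varrho+\zeta.\tag{9}$$

**Step 3: Removing the stopping rule.** Pointwise, $|f-g|\le\psi+\lambda/4$ and $|\mathsf e|\le\mathsf e^2/\lambda+\lambda/4$. Hence

$$|\mathcal E|\le\psi+\mathsf e^2/\lambda+\lambda/2.\tag{10}$$

By Markov's inequality, outside an event of probability at most $\varrho$,

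$$\sum_{t\le T}|\mathcal E(x_t)|\le3+\lambda H/2\le2\iota.$$

Fix a sign and put $w'=\pm w-2(1-f)$, so that $|w'|\le3$. By (6),

$$\pm W_T\le1+\sum_{t\le T}\big(w'(x_t)\xi_t-\xi_t^2\big).$$

Apply $e^{z-z^2}\le1+z$, valid for $|z|\le1/3$, with $z=w'(x_t)\xi_t/9$. It shows that the conditional mean of $\exp((w'(x_t)\xi_t-\xi_t^2)/9)$ is at most $\exp(|\mathcal E(x_t)|/3)$. Optional stopping gives

$$\mathbb E\exp\Big(\tfrac19\Big(\pm W_T-1-3\sum_{t\le T}|\mathcal E(x_t)|\Big)\Big)\le1.$$

Since $b-1-6\iota\ge9\iota$, we obtain $\Pr(|W_T|\ge b)\le\varrho+2e^{-\iota}$.

If $L<H$ and $|W_T|<b$, then $\min\{1,\sum_{t\le L}\psi(x_t)\}\le\Psi_T$. Thus $\mathsf M_{\pi_e}(\psi)\le U+\varrho+3e^{-\iota}$. Now (10), Lemma 3.4, (9) and (7) give, for every $\pi$,

$$\mathsf M_\pi(|\mathcal E|)\le2C\,\mathsf M_{\pi_e}(\psi)+C\varrho+\tau\lambda/2\lesssim\epsilon.$$

**Step 4: From residuals to values.** Run any policy $\pi$. Let $T'$ be the first $t\le L$ with $\sum_{j\le t}|\mathcal E(x_j)|>1$, or $L+1$ if there is none. Then

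$$v_0-v_{T'}=\sum_{t<T'}\big(v_t-f(x_t)\big)+\sum_{t<T'}\xi_t.$$

The first sum is nonnegative, and it vanishes for $\pi=\pi_f$.

The event $\{t<T'\}$ is known before $v_{t+1}$ is drawn. So the mean of the second sum is at most $\mathsf M_\pi(|\mathcal E|)$ in absolute value. Since $\mathbb Ev_{L+1}=J_r(\pi)$, we also have

$$|\mathbb Ev_{T'}-J_r(\pi)|\le\Pr(T'\le L)\le\mathsf M_\pi(|\mathcal E|).$$

Hence $J_r(\pi)\le\mathbb Ev_0+2\mathsf M_\pi(|\mathcal E|)$ for all $\pi$, and $J_r(\pi_f)\ge\mathbb Ev_0-2\mathsf M_{\pi_f}(|\mathcal E|)$. Subtracting completes the proof. ∎

## E Proof of Proposition 3.7

Keep only the transition $(x,s')=(x_L,s_{L+1})$ of each exploratory episode. Start from any $f_0\in\mathcal G$. For $j<H$, let $f_{j+1}$ minimize $\hat{\mathbb E}(g(x)-Y)^2$ over $g\in\mathcal G$, where $Y=(1-\gamma)r(s)+\gamma V_{f_j}(s')$.

Choose $\tilde g\in\mathcal G$ with $\|\tilde g-\mathcal T_rf_j\|_2\le\epsilon_{\rm approx}/\tau+2\alpha$. The excess loss $(g-Y)^2-(\tilde g-Y)^2$ is affine in $r$ and at most $2|g-\tilde g|$ in absolute value. Its mean is $\|g-\mathcal T_rf_j\|_2^2-\|\tilde g-\mathcal T_rf_j\|_2^2$, and its empirical mean is nonpositive at $g=f_{j+1}$. Lemma A.1 therefore gives, for all $r$ and $j$ at once,

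$$\|f_{j+1}-\mathcal T_rf_j\|_2\lesssim\epsilon_{\rm approx}/\tau+\sqrt\kappa.$$

Following Scherrer and Lesner (2012), act greedily for $f_{H-t}$ at each time $t<H$, and arbitrarily afterwards. Put $\mathcal E_t=f_{H-t}-\mathcal T_rf_{H-t-1}$. Telescoping gives, for every $\pi$,

$$J_r(\pi)\le\mathbb EV_{f_H}(s_0)-\sum_{t<H}\gamma^t\,\mathbb E_\pi\mathcal E_t(x_t)+\gamma^H.$$

For the greedy policy, the reverse inequality holds with $-\gamma^H$ in place of $\gamma^H$. The sum is bounded in absolute value by

$$\tau\,\mathbb E_{d^\pi}\Big(\sum_t\mathcal E_t^2\Big)^{1/2}\le\tau\sqrt{CH}\max_t\|\mathcal E_t\|_2.$$

This bounds every $\epsilon_k$, and Lemma 3.1 finishes the proof. ∎

## F Proof of Theorem 3.8

The algorithm has three phases. The first two reduce the problem to learning a single regression function. The third learns that function from both kinds of data.

Set $\epsilon_0=(CH)^{-5}$ and $B=\lfloor N/K\rfloor^{1/2}\in[1,C]$. Since $H\ge\max\{\tau,\iota\}$, the hypotheses give

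$$K\ge(CH)^{12}D,\qquad\alpha\le\kappa\le(CH)^{-12},\qquad C^3H^2\kappa\le\sqrt\kappa.$$

The high-probability events of Phases 1 and 2 fail with total probability $O(1/N)$, and we condition on them. Below, $c_1,c_2,c_3$ are sufficiently large absolute constants.

**Phase 1: A reference function.** Run Algorithms 1 and 2 with accuracy $\epsilon_0$, which satisfies (5). Put

$$y^0=y_{K+1},\qquad r^0=R-y^0,\qquad f^0=\hat f_{r^0},\qquad g^*=\mathcal T_{r^0}f^0.$$

The learner does not know $g^*$. We claim that

$$\|y^0-p^*\|^2\lesssim\epsilon_0,\qquad\sup_\pi\mathbb E_{d^\pi}|f^0-g^*|\lesssim\epsilon_0,\qquad\|V_{f^0}-V^*_{r^0}\|_2^2\lesssim H\epsilon_0.\tag{11}$$

The first two bounds follow from Lemmas 3.1 and 3.5, because $\mathbb E_{d^\pi}\phi\le\mathsf M_\pi(\phi)$ whenever $0\le\phi\le1$.

For the third, let $\Lambda(s)$ be the largest expected value of $\sum_t\gamma^t|f^0-g^*|(x_t)$ over policies started at $s$. The function $f^0$ is the optimal action-value function for the per-step reward $(1-\gamma)r^0+f^0-g^*$. Hence $|V_{f^0}-V_{r^0}^*|\le\min\{1,\Lambda\}$. Moreover,

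$$\gamma^t\,\mathbb E_{\pi_e}\Lambda(s_t)\le\mathbb E\Lambda(s_0)\lesssim\tau\epsilon_0.$$

Summing over $t<H$ gives $\mathbb E_\mu\min\{1,\Lambda\}\lesssim H\epsilon_0+\gamma^H\lesssim H\epsilon_0$.

**Phase 2: A policy for each guess of $g^*$.** Take $N$ fresh exploratory episodes. Keep $s_0$ and $(x,s')=(x_L,s_{L+1})$ from each. For $f,g\in\mathcal G$ and $r=R-y$, define

$$Y_{f,g}=f(x)-g(x)-\gamma(V_f-V_{f^0})(s'),\qquad\mathsf e_{f,g,y}=f-\mathcal T_rf-(g-g^*).$$

Given $x$, the variable $Y_{f,g}+(1-\gamma)(y-y^0)(s)$ has mean $\mathsf e_{f,g,y}(x)$. Let $w$ range over the functions $\operatorname{sign}(f_1-f_2-f_3+f_4)$ with $f_i\in\mathcal G$. Define the observable quantity

$$\begin{aligned}\operatorname{err}(f,g,y)={}&\max_w\hat{\mathbb E}\Big[w(x)\big(Y_{f,g}+(1-\gamma)(y-y^0)(s)\big)\Big]\\&+c_1\sqrt\kappa\Big(\sqrt{\hat{\mathbb E}Y_{f,g}^2}+\|y-y^0\|+\sqrt\kappa\Big).\end{aligned}$$

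Uniformly in $f,g,y$, we have

$$\|\mathsf e_{f,g,y}\|_1\le\operatorname{err}(f,g,y)\lesssim\|\mathsf e_{f,g,y}\|_1+\sqrt\kappa\Big(\sqrt{\mathbb EY_{f,g}^2}+\|y-y^0\|\Big)+\kappa.\tag{12}$$

To see this, apply Lemma A.1 to $wY_{f,g}$, to $Y_{f,g}^2$ and to $w(x)\mathbf 1\{s=\bar s\}$ for goals $\bar s$. The last family has deviations $O(\sqrt{\kappa\mu(\bar s)}+\kappa)$. Summed against $|y-y^0|$, these total $O(\sqrt\kappa\|y-y^0\|+\kappa)$ by Cauchy–Schwarz. For the left inequality, take $f_1=f$ and $f_3=g$, and let $f_2,f_4$ be within $2\alpha$ of $\mathcal T_rf,g^*$ in $\|\cdot\|_2$. This choice gives $\mathbb E_\mu[w\,\mathsf e_{f,g,y}]\ge\|\mathsf e_{f,g,y}\|_1-8\alpha$.

Among the $g\in\mathcal G$ with $\hat{\mathbb E}|g-f^0|\le c_2\epsilon_0$, keep one function for each vector of values on the $N$ sampled pairs. Call the resulting set $\mathcal G_0$. It satisfies $\log|\mathcal G_0|\lesssim D\iota$.

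Choose $\tilde g\in\mathcal G$ with $\|\tilde g-g^*\|_2\le2\alpha$. Apply Lemma A.1 to the functions $|g-g'|$ and use (11). We find that $\tilde g$ has a representative $g^\circ\in\mathcal G_0$, and that

$$\|g^\circ-g^*\|_1\lesssim\kappa,\qquad\|g-g^*\|_1\lesssim\epsilon_0\quad\text{for all }g\in\mathcal G_0.\tag{13}$$

For $g\in\mathcal G_0$ define the score

$$o(g,y)=\max\Big\{-c_3,\ \max_{f\in\mathcal G}\big[\hat{\mathbb E}V_f(s_0)-C\tau\operatorname{err}(f,g,y)\big]\Big\}\in[-c_3,1].$$

Let $\pi_{g,y}$ be greedy for the inner maximizer. The scores satisfy

$$o(g,y)\le J_r(\pi_{g,y})+\tau\,\mathbb E_{d^{\pi_{g,y}}}[g-g^*]+O(\sqrt\kappa),\tag{14}$$

$$o(g^\circ,y)\ge J_r^*-\tfrac14\|y-p^*\|^2-O(\sqrt\kappa).\tag{15}$$

Both use the bound $|(\hat{\mathbb E}-\mathbb E)V_f(s_0)|\lesssim\sqrt\kappa$ from Lemma A.1.

For (14), combine (12) and Assumption 3.2 with the telescoping identity

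$$\mathbb EV_f(s_0)-J_r(\pi_f)=\tau\,\mathbb E_{d^{\pi_f}}[f-\mathcal T_rf].$$

The cutoff at $-c_3$ is harmless, because (13) gives $C\tau\|g-g^*\|_1\le c_3$.

For (15), note that $\operatorname{err}(f,g^\circ,y)=\operatorname{err}(f,\tilde g,y)$. Take $f\in\mathcal G$ uniformly within $2\alpha$ of $Q_r^*$. Then $\|\mathsf e_{f,\tilde g,y}\|_1\lesssim\alpha$. Also,

$$(Q_r^*-g^*)(x)=(1-\gamma)(r-r^0)(s)+\gamma\,\mathbb E[(V_r^*-V_{f^0})(s')\mid x].$$

We have $|V_r^*-V_{r^0}^*|\le\|y-y^0\|$ pointwise, and $\gamma\Pr(s'=\cdot)\le\mu(\cdot)$. So (11) gives

$$\sqrt{\mathbb EY_{f,\tilde g}^2}+\|y-y^0\|\lesssim\|y-p^*\|+\sqrt{H\epsilon_0}.$$

By (12) and AM–GM,

$$C\tau\operatorname{err}(f,g^\circ,y)\le\tfrac14\|y-p^*\|^2+O\big(C^2\tau^2\kappa+C\tau\sqrt{\kappa H\epsilon_0}\big).$$

The last term is $O(\sqrt\kappa)$, which proves (15).

**Phase 3: Exponential weights.** Restart Algorithm 1, maintaining a distribution $q_k$ on $\mathcal G_0$ that is initially uniform. In round $k$, play the mixture

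$$\pi_k=\sum_gq_k(g)\,\pi_{g,y_k},$$

and also draw $B^2$ fresh exploratory episodes. Within the round, write $q=q_k$, $d_g=d^{\pi_{g,y_k}}$, $d_q=\mathbb E_qd_g$ and $\bar g=\mathbb E_qg$.

For each pair $x$, let

$$\Omega(x)=\max\big\{\mathbb E_q[\nu_g\,(g(x)-\bar g(x))]\ :\ 0\le\nu_g\le C,\ \ \mathbb E_q\nu_g^2\le1\big\}\ge0.$$

For a maximizer $\nu$, put $\omega_g(x)=\nu_g-\mathbb E_q\nu$. The learner can compute these weights. They satisfy

$$|\omega_g|\le C,\qquad\mathbb E_q\omega_g=0,\qquad\mathbb E_q\omega_g^2\le1,\qquad\mathbb E_q[\omega_g(g-g^*)]=\Omega.$$

Concentrability gives $d_g\le C\mu$ and $\mathbb E_qd_g^2\le C\mu d_q$. So the choice $\nu_g=d_g/(\sqrt{C\mu d_q}+\mu)$ is feasible. Hence, pointwise in $x$,

$$\mathbb E_q[d_g(g-\bar g)]\le\big(\sqrt{C\mu d_q}+\mu\big)\Omega\le\big(\sqrt{C/B}\,d_q+2\sqrt{CB}\,\mu\big)\Omega.\tag{16}$$

This step splits the change of measure between the two kinds of data, and it is the source of the term $\sqrt{NK}$.

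Define $v_t$ and $\xi_t$ by (4), using $f^0$ and $r^0$. For a weight function $w$, put

$$S_g(w)=\sum_{t\le\min\{L,H-1\}}w(x_t)\big(g(x_t)-v_{t+1}\big).$$

The loss of $g$ in round $k$ is

$$\ell_k(g)=-o(g,y_k)+S_g^{\rm ch}\big(1+\sqrt{C/B}\,\omega_g\big)+S_g^{\rm ex}\big(2\sqrt{CB}\,\omega_g\big).$$

Here $S^{\rm ch}$ is evaluated on the chosen episode, and $S^{\rm ex}$ is averaged over the $B^2$ exploratory episodes. Both weight functions are bounded by $2C^2$.

Update $q_{k+1}(g)\propto q_k(g)e^{-\vartheta\ell_k(g)}$, where $\vartheta$ is a small constant times $\sqrt{BD\iota/(CK)}$. Since $|\ell_k|\lesssim C^2H$, the lower bound on $K$ ensures $\vartheta|\ell_k|\le1$.

*Means.* Let $\bar\ell_k$ be the mean of $\ell_k$ given the earlier rounds. Under a policy with occupancy $d$, the mean of $S_g(w)$ is $\tau\mathbb E_d[w(g-g^*)]$, up to a truncation error of at most $2C^2\tau\gamma^H\lesssim\sqrt\kappa$. Thus (14) and (16) give

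$$\mathbb E_q\bar\ell_k(g)\ge-J_{r_k}(\pi_k)-O(\sqrt\kappa).$$

By (13), both $S$-terms for $g^\circ$ have mean $O(C^3\tau\kappa+\sqrt\kappa)=O(\sqrt\kappa)$. Together with (15), this yields

$$\epsilon_k-\tfrac14\|y_k-p^*\|^2\le\mathbb E_q\bar\ell_k(g)-\bar\ell_k(g^\circ)+O(\sqrt\kappa).\tag{17}$$

*Second moments.* Split $S_g(w)$ into a drift $\sum_tw(x_t)(g-g^*)(x_t)$ and a martingale $\sum_tw(x_t)(g^*(x_t)-v_{t+1})$.

The drift is at most $2C^2H$ in absolute value. By (13), its mean absolute value is $O(C^3\tau\epsilon_0)$. Its second moment is therefore $O(C^5H^2\epsilon_0)=O(1)$.

The martingale has second moment at most $\mathbb E\sum_tw(x_t)^2\xi_t^2$. By (6) and (11), $\mathbb E\sum_t\xi_t^2\lesssim1$ under every policy. The $q$-average of $w(x)^2$ is at most $2C/B$ for the chosen episode and at most $4CB$ for an exploratory one. Averaging $B^2$ independent martingales divides the latter contribution by $B^2$. We conclude that

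$$\mathbb E\,\mathbb E_q\ell_k(g)^2\lesssim C/B.$$

*Regret.* When $\vartheta|\ell_k|\le1$, exponential weights satisfies the standard inequality

$$\sum_k\big(\mathbb E_{q_k}\ell_k-\ell_k(g^\circ)\big)\le\frac{\log|\mathcal G_0|}\vartheta+\vartheta\sum_k\mathbb E_{q_k}\ell_k^2.$$

The right side has expectation $O(\sqrt{KCD\iota/B})$. Insert this and (17) into Lemma 3.1. All terms in that lemma are bounded, so its failure event costs $O(\delta)$ in expectation. Hence

$$\mathbb E\,h(\bar\pi_K)\lesssim\sqrt{\frac{CD\iota}{BK}}+\sqrt\kappa+\frac\iota K\lesssim\iota\sqrt{\frac{CD}{\sqrt{NK}}},$$

where we used $BK\ge\sqrt{NK/2}$ and $B\le C$. ∎

## G Proof of Theorem 4.1

Let $\theta=1-\gamma$ and $n=\lfloor D/20\rfloor$. The construction has a real parameter $B\in[1,\tau/200]$, an integer $A\ge2$, a bias $\beta\in(0,1/2]$ and a large even integer $M$.

**The MDP.** The states are the pairs $(i,u)\in[n]\times[M]$ and three further states $\mathsf g,\mathsf w,\mathsf f$. We call $i$ the *context* and $u$ the *label*. The start state is uniform on $[n]\times[M]$.

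The only goal is $\mathsf g$. Both $\mathsf g$ and $\mathsf f$ are absorbing. The state $\mathsf w$ moves to $\mathsf g$ with probability $\theta$ and otherwise stays in place.

Action $0$ is a *wait*, and actions $1,\dots,A$ are *probes*. An instance is specified by a correct probe $\sigma_i\in[A]$ for each context, and by a partition of the labels into a *quiet* half and a *noisy* half.

At $(i,u)$ under action $a$, let $\chi=B$ if $a$ is a probe and $u$ is noisy, and let $\chi=1$ otherwise. Let $\beta_a=\beta\mathbf 1\{a\ne\sigma_i\}$. The transition probabilities are:

| Next state | Probability |
|---|---|
| $\mathsf g$ | $\theta/2$ |
| $\mathsf w$ | $\theta(\chi-\beta_a)$ |
| $\mathsf f$ | $\theta(\chi+\beta_a+1/2)$ |
| same context | $1-\theta-2\theta\chi$ |

When the process stays in its context, it first draws a new type. After a probe, the type is quiet. After a wait, the type is redrawn uniformly with probability $1/B$ and is otherwise kept. The next label is then uniform among the labels of that type.

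In every state, $\pi_e$ plays each probe with probability $1/(2AB)$ and otherwise waits.

**Completeness.** Let $\mathcal F$ consist of the functions

$$f(\mathsf g,\cdot)=c_{\mathsf g},\qquad f(\mathsf w,\cdot)=c_{\mathsf w},\qquad f(\mathsf f,\cdot)=0,\qquad f((i,u),a)=\tfrac12c_{\mathsf w}-\Delta\mathbf 1\{a\ne\sigma_i'\},$$

where $c_{\mathsf g},c_{\mathsf w}\in[0,1]$, $0\le\Delta\le c_{\mathsf w}/2$ and $\sigma'\in[A]^n$.

Since $V_f(i,u)=c_{\mathsf w}/2$, the terms involving $\chi$ cancel in $\mathcal T_rf$. The result has the same form, with $\sigma'=\sigma$ and parameters

$$c_{\mathsf g}'=\theta r(\mathsf g)+\gamma c_{\mathsf g},\qquad c_{\mathsf w}'=\gamma(\theta c_{\mathsf g}+\gamma c_{\mathsf w}),\qquad\Delta'=\gamma\theta\beta c_{\mathsf w}\le c'_{\mathsf w}/2.$$

Hence $\epsilon_{\rm approx}=0$.

**Pseudo-dimension.** Fix $m$ points with thresholds, of which $m_i$ lie in context $i$. A pattern is determined by two things:

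- the positions of $c_{\mathsf g}$, $c_{\mathsf w}$ and $c_{\mathsf w}/2-\Delta$, each among at most $m$ breakpoints;
- for each $i$, which of the at most $m_i$ listed actions equals $\sigma_i'$, if any.

So there are at most $(m+1)^3(1+m/n)^n$ patterns. For $m=20n$, this is at most $21^{4n}<2^m$. The pseudo-dimension is therefore at most $D$.

**Every policy leaves its context slowly.** Let $t_0=\lfloor\tau/50\rfloor$. Any two probes at noisy labels are separated by a redraw of the type. So the expected number of such probes in $t_0$ steps is at most $1+t_0/B$. For every policy and context,

$$\Pr(\text{leave within }t_0\text{ steps})\le3\theta t_0+2\theta B(1+t_0/B)<1/8.\tag{18}$$

**Concentrability.** Under $\pi_e$, let the type process continue to run after the context is left. The probability $\nu_t$ that the type is noisy satisfies $\nu_0=1/2$ and

$$\nu_{t+1}=\Big(1-\frac1{2B}\Big)\Big(\Big(1-\frac1B\Big)\nu_t+\frac1{2B}\Big).$$

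This recursion preserves the interval $[1/4,1/2]$. By (18), at each time $t<t_0$ the process is still in its context with any given type with probability at least $1/8$. Hence $\mu(i,u)\gtrsim1/(nM)$, whereas $d^\pi(i,u)\le2/(nM)$ for every $\pi$.

Each of $\mathsf g,\mathsf w,\mathsf f$ is entered within $t_0$ steps with constant probability, and is left with probability at most $\theta$ per step. So each has constant mass under $\mu$. Every action has probability at least $1/(2AB)$ under $\pi_e$.

The concentrability is thus at most $c_4AB$ for an absolute constant $c_4$. We require $B\le C/(2c_4)$ and take $A=\lfloor C/(c_4B)\rfloor$.

**The cost of a wrong action.** For the reward $R$, we have $V_R^*(\mathsf w)=\gamma/(1+\gamma)$ and $J_R^*\le1/4$. Since $\mathcal Z=J_R-J_R^2/2$, the performance difference identity gives

$$h(\pi)\ge\tfrac34\big(J_R^*-J_R(\pi)\big)\gtrsim\theta\beta\sum_{t<t_0}\Pr_\pi\big(s_t\text{ is in some context }i,\ a_t\ne\sigma_i\big).\tag{19}$$

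**Hiding the types.** Draw $\sigma$ and the partition uniformly at random, and fix a context $i$. After training, run the output policy once from context $i$. Let $\hat\sigma$ be its action at a uniformly random time $t<t_0$.

The whole experiment observes at most some number $m$ of labels, and $m$ does not depend on $M$. Given the previous labels and their types, the next label repeats an old one with probability at most $2m/M$. Otherwise it is uniform over the unseen labels, whatever its type.

For large $M$, the experiment is therefore within total variation $1/8$ of one in which the labels are i.i.d. uniform and independent of the types. We analyze this simplified experiment.

Fix the coordinates of $\sigma$ other than $\sigma_i$. Let $\mathbb P_a$ be the law of the observations when $\sigma_i=a$. Let $\mathbb P_0$ be their law when no action is correct in context $i$.

Waits reveal nothing about the type, and probes reset it. Suppose $j$ waits have occurred since the last probe of the current trajectory, with $j=\infty$ if there has been no probe. Under each of the laws above, the conditional probability that the type is noisy is

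$$\tfrac12\big(1-(1-1/B)^j\big)\ge\frac{\min\{j,B\}}{4B}.$$

The observed outcome of a probe thus follows the table with $\chi$ replaced by its conditional mean, which satisfies $\bar\chi\gtrsim1+\min\{j,B\}$.

**Information.** In the chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$, only plays of $a$ in context $i$ contribute. Bounding KL by the chi-square divergence, each play contributes at most $2\theta\beta^2/\bar\chi$.

A trajectory spends at most $\tau$ steps in its context in expectation. Summed over $a$, a trajectory that starts in context $i$ therefore contributes at most $2\beta^2$.

An exploratory trajectory contributes less. Its actions are i.i.d., and it probes with probability $1/(2B)$. Each finite value of $j$ therefore has probability at most $1/(2B)$, which gives $\mathbb E[1/\bar\chi]\lesssim\log(eB)/B$. Given the action sequence, the trajectory stays in its context for $t$ steps with probability at most $\gamma^t$. Its total contribution is thus $O(\beta^2\log(eB)/B^2)$.

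Each training trajectory starts in context $i$ with probability $1/n$. Including the evaluation trajectory,

$$\frac1A\sum_{a=1}^A\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\lesssim\frac{\beta^2}{An}\Big(n+K+\frac{N\log(eB)}{B^2}\Big).$$

We have $An\gtrsim CD/B$. So the left side is at most $1/32$ if we take

$$\beta^2=c\,\min\Big\{1,\ \frac{CD}{BK+N\log(eB)/B}\Big\}$$

for a small absolute constant $c$. By Pinsker's and Jensen's inequalities,

$$\frac1A\sum_a\mathbb P_a(\hat\sigma=a)\le\frac1A+\frac18\le\frac58.$$

**Choosing $B$.** Returning to the original experiment, $\Pr(\hat\sigma\ne\sigma_i)\ge1/4$. By (18), the policy is both in its context and wrong at the sampled time with probability at least $1/8$. Averaging over $i$ in (19) gives $\mathbb Eh\gtrsim\beta$ under the prior, and hence on some instance.

Finally, take

$$B=\max\Big\{1,\ \min\Big\{\sqrt{N/K},\ \frac C{2c_4},\ \frac\tau{200}\Big\}\Big\}.$$

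Then $BK+N/B\lesssim K+\sqrt{NK}+N/\min\{C,\tau\}$ and $\log(eB)\lesssim\log C$, which proves the theorem. ∎
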